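\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\QQ}{\mathscr{Q}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ov}{\overline}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ex}{\operatorname{E}}

\begin{document}

\title{On the approximation ratio of semidefinite relaxations\\ for high-order conjugate partial-symmetric tensors}
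\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best rank-one approximation of a conjugate partial-symmetric (CPS) tensor can be relaxed to a semidefinite program by unfolding the tensor in a balanced way. We determine how inaccurate this relaxation can be when the dimension $n$ is fixed and the order $2d$ grows. Up to a factor $O(\sqrt{\log d})$, its worst-case approximation ratio is $d^{(2n-3)/4}$. For real symmetric tensors, where it is the first level of the sum-of-squares hierarchy, the ratio is $d^{(n-2)/4}$ to the same precision. At every level $r\ge d$, both results hold with $d$ replaced by $r/(r-d+1)$. This gives a quantitative version of Hilbert's theorem of 1888. A real form of degree $2d$ in $n\ge3$ variables is a sum of squares if it stays within $c_nd^{-(n-2)/4}$ of one on the sphere, and this exponent is optimal. We also obtain the optimal exponent for the total weight in rank-one decompositions of CPS tensors with a positive semidefinite balanced matricization.

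\vspace{0.25cm}
\noindent{\bf Keywords:} conjugate partial-symmetric tensor, rank-one approximation, matricization, semidefinite relaxation, sum of squares, approximation ratio

\vspace{0.25cm}
\noindent{\bf Mathematics Subject Classification:} 15A69, 90C22, 90C23, 11E25, 43A85
\end{abstract}

\section{Introduction}

A conjugate partial-symmetric (CPS) tensor of order $2d$ represents a real-valued form of degree $d$ in a complex vector and degree $d$ in its conjugate. Finding its best rank-one approximation amounts to maximizing the absolute value of this form over the sphere. Fu, Jiang and Li~\cite{FJL} showed that a CPS tensor is rank-one as soon as its \emph{balanced} matricization is, where the conjugated modes are divided as evenly as possible between rows and columns. Dropping the rank constraint, they obtained a semidefinite program (SDP) that solved most of their test instances exactly. Its real counterpart, used by Jiang et al.~\cite{JMZ} and Nie and Wang~\cite{NW}, is the first level of the sum-of-squares (SOS) hierarchy. How much these relaxations can lose is, by duality, the question of how far a nonnegative form can be from a sum of squares.

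Earlier answers mostly concern two regimes. In the first, the degree is fixed and the number of variables grows. Here Blekherman~\cite{B06} proved that sums of squares are rare among nonnegative forms, and Nie~\cite{N} bounded the approximation ratio. In the second, the form is fixed and the level of the hierarchy grows. Convergence rates were given by Reznick~\cite{Rez}, Navascu\'es et al.~\cite{NOP}, Fang and Fawzi~\cite{FF} and, on the torus, Bach and Rudi~\cite{BR}; see~\cite{TB,ZG} for recent work on optimal rates. Much less is known when the dimension is fixed, the order is high, and the level is at or near the first. This is the situation for ternary forms of high degree and for symmetric states of many qubits. The relaxation is then known to be inexact, by Hilbert's theorem~\cite{H} and the entangled states of Tura et al.~\cite{T}. To our knowledge, it has not been determined whether its ratio stays bounded.

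In this paper we find the exponent of this ratio in every dimension, over both fields, and at every level. Let $\Gamma(d,r)$ be the worst-case ratio at level $r\ge d$ for tensors of order $2d$ and dimension $n$, so that $r=d$ is the basic SDP. Put $m=2n-2$ for CPS tensors and $m=n-1$ for real symmetric tensors. For $m\ge2$ we prove that
$$
c_n\,\frac{R^{(m-1)/4}}{\sqrt{\log(1+R)}}\le\Gamma(d,r)\le C_n\,R^{(m-1)/4},\qquad\mbox{where } R=\frac{r}{r-d+1}.
$$
Thus the ratio of the basic SDP is unbounded, and a constant ratio is reached exactly when the level exceeds $d$ by a fixed proportion. The upper bound uses only the balanced matricization, whereas the lower bound survives when all Hermitian matricizations are required to be positive semidefinite. Up to the logarithm, the single matricization chosen in~\cite{FJL} is therefore as good in the worst case as all of them together.

The lower bound starts from the rank-two tensor that disproves the conjugate version of Comon's conjecture in~\cite[Example 3.6]{FJL}. We superpose all rotations of a tensor of this type, with phases adapted to a random objective. Two earlier ideas are closely related. Blekherman~\cite{B12} used evaluations at complex points to build functionals that are nonnegative on squares. Brevig and Perfekt~\cite{BP} used the curvature of a disc to disprove Nehari's theorem for its Paley--Wiener space, and curvature in frequency space is also the source of our gap. For the upper bound, we decompose a form into pieces concentrated along closed geodesics, in the spirit of wave packet decompositions in harmonic analysis. Our pieces are polynomials that factor exactly within the degree available to the relaxation.

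Section~\ref{sec:prep} sets up the relaxation and collects the facts that we use. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:app} combines them and gives the consequences for sums of squares and rank-one decompositions.

\section{Preparations}\label{sec:prep}

We treat together the cases $\K=\C$, $n\ge2$, and $\K=\R$, $n\ge3$. Let $\Sp$ be the unit sphere of $\K^n$ and let $\Pj$ be the corresponding projective space, with the quotient Riemannian metric. Its real dimension is the number $m\ge2$ above. Points of $\Pj$ are represented by unit vectors, and $\delta(\bx,\by):=\|\bx\bx^{\rm H}-\by\by^{\rm H}\|$ (Frobenius norm) is equivalent to the Riemannian distance. Note that $\delta(\bx,\by)^2=2(1-|\by^{\rm H}\bx|^2)$.

Let $G$ be the unitary or orthogonal group of $\K^n$, and write $f_g(\bx):=f(g^{-1}\bx)$. Integrals over $\Sp$, $\Pj$ and $G$ use the invariant probability measures. For functions, $\langle f,h\rangle:=\int f\ov h$ and $\|f\|$ is the $L^2$ norm. The positive constants $c$ and $C$ may change from line to line. They, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on $n$. Given $1\le d\le r$, we always write
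$$s:=r-d+1\quad\mbox{and}\quad R:=r/s\ge1.$$

\subsection{Semidefinite relaxation}

Let $\QQ_j$ be the complex span of the monomials of degree $\lceil j/2\rceil$ in $\bx$ and $\lfloor j/2\rfloor$ in $\ov\bx$, regarded as functions on $\Sp$. The elements of $\PP_j:=\QQ_{2j}$ are functions on $\Pj$. One has $\PP_j\subset\PP_{j+1}$ and $\PP_i\QQ_j\subset\QQ_{2i+j}$. The real-valued elements of $\PP_d$ are the forms of CPS tensors of order $2d$ if $\K=\C$, and the real forms of degree $2d$ if $\K=\R$.

\begin{definition}
A linear functional $L$ on $\PP_r$ is positive of level $r$ if $L(|q|^2)\ge0$ for all $q\in\QQ_r$. It is a pseudo-expectation if, in addition, $L(1)=1$. The approximation ratio $\Gamma(d,r)$ is the maximum of $L(p)$ over all pseudo-expectations $L$ of level $r$ and all real-valued $p\in\PP_d$ with $\|p\|_\infty\le1$.
\end{definition}

To compare this with~\cite[Section 4.3]{FJL}, let $r=d$ and apply $L$ entrywise to get the CPS tensor $\mathcal X=L(\ov\bx^{\otimes d}\otimes\bx^{\otimes d})$. Its balanced matricization is
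$$M_\pi(\mathcal X)=L(\ov\bv\bv^{\rm T}),\quad\mbox{where }\bv\mbox{ is the vectorization of }\bx^{\otimes\lceil d/2\rceil}\otimes\ov\bx^{\otimes\lfloor d/2\rfloor}.$$
So $L$ is a pseudo-expectation if and only if $M_\pi(\mathcal X)$ is positive semidefinite with trace one. These are the constraints of the SDP in~\cite{FJL}, and $L(p)$ is its objective. Hence $\Gamma(d,d)$ is the largest factor by which that SDP overestimates the largest absolute eigenvalue $\|p\|_\infty$. Point evaluations show that $\Gamma(d,r)\ge1$.

\subsection{Harmonic decomposition}

The following facts are classical; see~\cite[Chapter IV]{SW} and~\cite[Chapter 12]{Ru}. The space $L^2(\Sp)$ is an orthogonal sum of pairwise inequivalent irreducible $G$-spaces. These are the harmonic forms of a given degree if $\K=\R$, and of a given bidegree if $\K=\C$. Each contains exactly one function that is invariant under the stabilizer of $\be_1$ and equals one at $\be_1$, called its zonal function. Those lying in $L^2(\Pj)$ are
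$$\HH_j:=\PP_j\ominus\PP_{j-1},\qquad h_j:=\dim\HH_j\asymp(1+j)^{m-1}.$$
Let $\Pi_j$ be the orthogonal projection onto $\HH_j$. The \emph{spectrum} of $f$ is $\{j:\Pi_jf\ne0\}$. Multiplication by an element of $\PP_i$ raises the spectrum by at most $i$ and, by taking adjoints, lowers it by at most $i$.

For $\Psi\in L^2(\Pj)$, define $A_\Psi:L^2(\Pj)\to L^2(G)$ by $A_\Psi f(g):=\langle f,\Psi_g\rangle$. Schur's orthogonality relations give
\begin{equation}\label{eq:schur}
A_\Psi^*A_\Psi f=\int_G\langle f,\Psi_g\rangle\Psi_g\,dg=\sum_j\frac{\|\Pi_j\Psi\|^2}{h_j}\,\Pi_jf.
\end{equation}

Let $\nu:=\frac12\dim_\R\K^n-1>0$ and let $\Delta$ be the Laplacian of $\Pj$. The operator $\Lambda:=(\nu^2-\Delta)^{1/2}$ acts on $\HH_j$ as $2j+\nu$. We use two results valid on all compact Riemannian manifolds. The first is finite propagation speed~\cite{CGT}: the operator $\cos(t\Lambda)$ moves supports by a Riemannian distance of at most $|t|$. The second is that an $L^2$-normalized eigenfunction of $-\Delta$ with eigenvalue $\lambda^2$ has mass $O(t)$ in any ball of radius $t\ge1/\lambda$; see Sogge~\cite[Section 4]{So}. In our setting,
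\begin{equation}\label{eq:mass}
\int_{\delta(\bx,\by)\le t}|f(\bx)|^2\,d\bx\le Ct\,\|f\|^2\qquad\forall\,f\in\HH_j,\ j\ge1,\ t\ge1/j.
\end{equation}

\subsection{A form concentrated along a geodesic}

Let
$$\alpha:=x_1+\ii x_2,\qquad\beta:=x_1-\ii x_2,\qquad w:=\alpha\ov\beta\in\PP_1,\qquad u:=1-|w|^2\in\PP_2.$$
Let $\rho_t\in G$ be the rotation through the angle $t$ in the first two coordinates. Then $w(\rho_t\bx)=e^{2\ii t}w(\bx)$. For $f\in\PP_{j-1}$, the function $t\mapsto f(\rho_t\bx)$ is a trigonometric polynomial of degree less than $2j$. Therefore
\begin{equation}\label{eq:weight}
w^j\eta(u)\perp\PP_{j-1}\mbox{ for every polynomial }\eta,\quad\mbox{and in particular }w^j\in\HH_j.
\end{equation}
With $y_1=\alpha/\sqrt2$, $y_2=\beta/\sqrt2$ and $y_i=x_i$ for $i\ge3$, we have $\sum_i|y_i|^2=1$ and
\begin{equation}\label{eq:usos}
u=\left(|y_1|^2-|y_2|^2\right)^2+\sum_{\max\{i,j\}\ge3}|y_i\ov{y_j}|^2.
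\end{equation}
The last sum is comparable to $\sum_{i\ge3}|x_i|^2$. If $\K=\R$, the first term vanishes. If $\K=\C$, the vector $(|y_i|^2)_i$ is uniformly distributed on the simplex. In both cases it follows that
\begin{equation}\label{eq:volume}
\operatorname{vol}\{u\le t\}\asymp t^{(m-1)/2}\quad(0<t\le1),\qquad\mbox{and so}\qquad\|w^j\|^2\asymp(1+j)^{-(m-1)/2}.
\end{equation}
Since $\re w=|x_1|^2-|x_2|^2$ and $|1-w|\le u+|\arg w|$, with $\arg w\in(-\pi,\pi]$, we also have
\begin{equation}\label{eq:dist}
\delta(\bx,\be_1)^2\le2(1-\re w)=|1-w|^2+u\le3u+2|\arg w|^2.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $L$ be positive of level $r$. Then $L$ is positive of every lower level, and the following hold for $f,h\in\PP_k$, also with $w$ replaced by any $w_g$.
\begin{enumerate}
\item[(i)] If $\epsilon\in\{0,1\}$ and $2k+\epsilon\le r$, then $|L(w^\epsilon fh)|^2\le4L(|f|^2)L(|h|^2)$.
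\item[(ii)] If $2k+2\le r$, then $L(|wf|^2)\le L(|f|^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from $|q|^2=\sum_i|x_iq|^2=\sum_i|\ov{x_i}q|^2$. For $\epsilon=0$, (i) follows from the Cauchy--Schwarz inequality. For $\epsilon=1$, apply that inequality to $\alpha f,\,\beta\ov h\in\QQ_{2k+1}$ and use $|\alpha|^2+|\beta|^2+2\sum_{i\ge3}|x_i|^2=2$. Part (ii) follows from~\eqref{eq:usos}. Finally, the spaces $\QQ_j$ are $G$-invariant.
\end{proof}

\section{Lower bound and complex evaluation}\label{sec:lower}

In this section we construct pseudo-expectations that are far from every probability measure. They are obtained by adding evaluations at complex points to the uniform measure.

\subsection{Complex evaluation}

For a polynomial $q$ in $\bx,\ov\bx$ and $g\in G$, the function $q[g;t]:=q(g\rho_t\be_1)$ is a trigonometric polynomial in $t$, and so extends to $t\in\C$. For real $\tau$,
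\begin{equation}\label{eq:mult}
|q|^2[g;\ii\tau]=q[g;\ii\tau]\,\ov{q[g;-\ii\tau]}.
\end{equation}
On real-valued $p\in\PP_d$, the functional $p\mapsto2\re p[g;\ii\tau]$ corresponds to a tensor $\ov\ba^{\otimes d}\otimes\bb^{\otimes d}+\ov\bb^{\otimes d}\otimes\ba^{\otimes d}$. The directions of $\ba$ and $\bb$ become orthogonal as $\tau\to\infty$, which for $d=2$ is the example from~\cite{FJL} mentioned in the introduction.

\begin{lemma}\label{lem:moment}
Let $0<\tau\le1$ and $I_k:=e^{2k\tau}(1+k\tau)^{-(m-1)/2}$. For every polynomial $q$ of total degree at most $r$ and every $p\in\PP_d$,
$$
\int_G|q[g;\pm\ii\tau]|^2\,dg\le C_0I_r\|q\|^2\qquad\mbox{and}\qquad\int_G|p[g;\ii\tau]|^2\,dg\asymp\sum_jI_{2j}\|\Pi_jp\|^2,
$$
where $C_0$ depends only on $n$.
\end{lemma}
\begin{proof}
Cross terms between inequivalent irreducible spaces integrate to zero, so we may assume that $q$ lies in one such space. This space contains $\alpha^a\ov\beta^{\,b}$ for some $a,b$ with $a+b\le r$. For $\HH_j$ we take $a=b=j$. The zonal function $\varphi$ is the average of $\alpha^a\ov\beta^{\,b}$ over the stabilizer of $\be_1$. Thus
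$$
\varphi(\rho_t\be_1)=\ex\left[(\cos t+\ii\zeta\sin t)^a(\cos t+\ii\ov\zeta\sin t)^b\right],
$$
where $\zeta$ is the first coordinate of a uniform unit vector in $\K^{n-1}\cong\R^m$. Schur's relations give $\int_Gq[g;t]\,\ov{q[g;t']}\,dg=\|q\|^2\varphi(\rho_{t-t'}\be_1)$ for real $t,t'$. By analytic continuation and the symmetry of $\zeta$,
$$
\int_G|q[g;\pm\ii\tau]|^2\,dg\le\|q\|^2\,\ex|\cosh2\tau+\zeta\sinh2\tau|^{a+b},
$$
with equality if $a=b$.

Write $|\cosh2\tau+\zeta\sinh2\tau|^2=e^{4\tau}(1-Y)$. Since $0\le1-|\zeta|^2\le2(1-\re\zeta)$,
$$
Y=e^{-4\tau}\left((1-\re\zeta)\sinh4\tau+(1-|\zeta|^2)\sinh^22\tau\right)\asymp\tau(1-\re\zeta).
$$
The event $1-\re\zeta\le t$ has probability $\asymp t^{(m-1)/2}$ for $0<t\le2$. Hence $\ex(1-Y)^{k/2}\asymp(1+k\tau)^{-(m-1)/2}$. Indeed, the upper bound follows from $1-Y\le e^{-Y}$, and the lower bound from the event $1-\re\zeta\le c/(1+k\tau)$. The expectation in the previous paragraph is therefore $\asymp I_{a+b}$. It remains to note that $I_k\le CI_r$ for $k\le r$.
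\end{proof}

\subsection{Construction of the gap}

We next find a form that is small on $\Pj$ and large at typical complex points. The use of \v Sid\'ak's inequality to control a supremum in this way goes back to Gluskin~\cite{G}.

\begin{lemma}\label{lem:flat}
Let $R\ge2$ and $\tau=1/s$. There is a real-valued $p\in\PP_d$ with $\int p=0$ such that
$$
\|p\|_\infty\le C\sqrt{\log(1+R)}\qquad\mbox{and}\qquad\|p\|_*:=\int_G|p[g;\ii\tau]|\,dg\ge c\,e^{2R}R^{-(m-1)/4}.
$$
\end{lemma}
\begin{proof}
Here $d>r/2\ge s$. Let $f_1,\dots,f_M$ be a real orthonormal basis of $\bigoplus_{d-s<j\le d}\HH_j$, so that $M\ge c\,sd^{m-1}$. For these $j$ we have $j\ge1$ and $R-2\le j\tau\le R$. Hence $I_{2j}\asymp v^2$, where $v:=e^{2R}R^{-(m-1)/4}$.

Let $p=M^{-1/2}\sum_i\gamma_if_i$ with independent standard Gaussians $\gamma_i$. The law of $p$ is $G$-invariant. So each $p(\bx)$ is a standard Gaussian, and $\ex|p[g;\ii\tau]|^2\asymp v^2$ for every $g$ by Lemma~\ref{lem:moment}. As $p[g;\ii\tau]$ has Gaussian real and imaginary parts, $\ex\|p\|_*\ge cv$. The same lemma shows that $\|p\|_*$ is a $CvM^{-1/2}$-Lipschitz function of $(\gamma_i)$. By Gaussian concentration, there is $c_1>0$ depending only on $n$ such that
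$$\Pr\{\|p\|_*<c_1v\}\le e^{-c_1M}.$$

Along a unit-speed geodesic, $p$ is a trigonometric polynomial of degree at most $2d$. By Bernstein's inequality, $\|p\|_\infty$ is at most twice the maximum of $|p|$ on a $1/(4d)$-net of $\Pj$. Choose such a net with at most $Cd^m\le CRM$ points. \v Sid\'ak's inequality~\cite{Si} states that $\Pr\{\max_i|Z_i|\le t\}\ge\prod_i\Pr\{|Z_i|\le t\}$ for every centered Gaussian vector $(Z_i)$. For $t\ge2$ it gives
$$\Pr\{\|p\|_\infty\le2t\}\ge\exp\left(-CRMe^{-t^2/2}\right).$$
This exceeds $e^{-c_1M}$ when $t$ is a sufficiently large multiple of $\sqrt{\log(1+R)}$. Some $p$ therefore has both properties.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $1\le d\le r$, one has $\Gamma(d,r)\ge cR^{(m-1)/4}/\sqrt{\log(1+R)}$. For $\K=\C$, this remains true if pseudo-expectations are required to satisfy $L(|q|^2)\ge0$ for forms $q$ of every bidegree $(a,r-a)$.
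\end{theorem}
\begin{proof}
For $R<2$ a point evaluation suffices. Otherwise take $\tau$ and $p$ from Lemma~\ref{lem:flat}. Choose a measurable $\sigma:G\to\C$ with $|\sigma|=1$ and $\sigma(g)p[g;\ii\tau]=|p[g;\ii\tau]|$. Put $\kappa:=1/(2C_0I_r)$ and, for real-valued polynomials $f$, define
$$L_0(f):=\int_\Sp f+\kappa\,\re\int_G\sigma(g)f[g;\ii\tau]\,dg.$$
Extend $L_0$ complex linearly. Let $q$ have total degree at most $r$. By~\eqref{eq:mult}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:moment}, the second term of $L_0(|q|^2)$ has modulus at most $\|q\|^2/2$. Thus $L_0(|q|^2)\ge0$ and $1/2\le L_0(1)\le3/2$, and $L:=L_0/L_0(1)$ satisfies all the constraints. Since $r\tau=R$, we have $\kappa\ge c\,e^{-2R}R^{(m-1)/2}$, and so
$$L(p)\ge\tfrac23\,\kappa\,\|p\|_*\ge cR^{(m-1)/4}.$$
Dividing by $\|p\|_\infty$ completes the proof.
\end{proof}

\section{Upper bound and decomposition along geodesics}\label{sec:upper}

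We now show that no pseudo-expectation does substantially better. We split the spectrum of a form at distance about $\sqrt{rs}$ from $d$. The lower part is handled by localization, and the upper part by an exact factorization.

\subsection{Local operator}

Let $\xi_1,\xi_2,\dots$ be the real coordinates of $\bx\bx^{\rm H}$ in an orthonormal basis of the Hermitian matrices over $\K$. For $V\ge1$ and $\by\in\Pj$, define
$$\omega_{\by}:=1+V^2\delta(\cdot,\by)^2=1+\sum_iV^2(\xi_i-\xi_i(\by))^2,\qquad\mbox{so that}\qquad\|\omega_{\by}^{-m}\|^2\le CV^{-m}.$$
A function $f$ on $\Pj$ is also regarded as the function $g\mapsto f(g\be_1)$ on $G$.

\begin{definition}
An operator between any two of the spaces $L^2(\Pj)$ and $L^2(G)$, possibly equal, is $V$-local if it and all its iterated commutators with at most $2m$ of the multiplication operators $V\xi_i$ have norm $O(1)$.
\end{definition}

By the Leibniz rule, sums, products and adjoints of a bounded number of $V$-local operators are $V$-local. If $S$ is $V$-local and $\|S^{-1}\|=O(1)$, then $S^{-1}$ is $V$-local, because $[\xi_i,S^{-1}]=-S^{-1}[\xi_i,S]S^{-1}$. A $2V$-local operator is also $V$-local.

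Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$, and put
$$\chi_V:=\sum_j\chi\left(\frac{j-d}{V}\right)\Pi_j.$$

\begin{lemma}\label{lem:local}
(i) If $A$ is $V$-local, then $\|\omega_{\by}^{-m}Af\|\le C\|\omega_{\by}^{-m}f\|$ for all $\by$ and $f$.

(ii) If $1\le V\le d/2$, then $\chi_V$ is $V$-local.
\end{lemma}
\begin{proof}
(i) The function $\omega_{\by}^m$ is a fixed polynomial of degree $2m$ in $Z_i:=V(\xi_i-\xi_i(\by))$. Commute these factors to the left in $A\omega_{\by}^m$. We get $O(1)$ terms, each a monomial of degree at most $2m$ in the $Z_i$ times an operator of norm $O(1)$. Each such monomial is bounded in modulus by $\omega_{\by}^m$. Hence $\|\omega_{\by}^{-m}A\omega_{\by}^m\|\le C$.

(ii) Suppose that an operator $U$ moves supports by at most $t>0$. Round the Lipschitz function $\xi_i$ down to a multiple of $C't$, obtaining $\xi_i'$. If the constant $C'$ is large, $U$ is block tridiagonal with respect to the level sets of $\xi_i'$. So $\|[\xi_i',U]\|\le2C't\|U\|$ and $\|[\xi_i,U]\|\le4C't\|U\|$. The commutator again moves supports by at most $t$. Consequently, the $k$-fold commutators of $\cos(t\Lambda)$ with the $\xi_i$ have norm $O(|t|^k)$ for $k\le2m$.

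Let $F(y):=\chi((y-\nu-2d)/(2V))$, which vanishes for $y\le0$. Then
$$\chi_V=F(\Lambda)+F(-\Lambda)=\frac1\pi\int_\R\widehat F(t)\cos(t\Lambda)\,dt.$$
The claim follows since $\int|\widehat F(t)||t|^k\,dt\le CV^{-k}$ for $k\le2m$.
\end{proof}

To localize with polynomials, we use the polynomial $D_\ell$ of degree $\ell$ given by
$$D_\ell(\sin^2\theta)=\frac{\sin(2\ell+1)\theta}{(2\ell+1)\sin\theta}.$$
Its roots lie in $(0,1)$ and its leading coefficient has modulus $4^\ell/(2\ell+1)$. Hence
\begin{equation}\label{eq:dir}
D_\ell(v)^2\le\frac{2}{1+(2\ell+1)^2v}\quad(0\le v\le1),\qquad|D_\ell(v)|\le\frac{(4v)^\ell}{2\ell+1}\quad(v\ge1).
\end{equation}
Moreover, $D_\ell(v)\ge1/2$ for $0\le v\le1/(4(2\ell+1)^2)$.

\subsection{Lower part of the spectrum}

\begin{lemma}\label{lem:low}
Let $L$ be a pseudo-expectation of level $r$ and let $1\le V\le U$. If the spectrum of $f$ lies in a set of at most $U$ consecutive integers, none exceeding $r+1-V$, then
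$$|L(f)|\le C\left(r^{m-1}U\right)^{1/2}\sup_{\by}\|\omega_{\by}^{-m}f\|.$$
In particular,
\begin{equation}\label{eq:crude}
|L(f)|\le C\left(\frac{r}{r-j+1}\right)^{m/2}\|f\|_\infty\qquad\forall\,f\in\PP_j,\ j\le r.
\end{equation}
\end{lemma}
\begin{proof}
First let $L'$ be positive of level at least $j=2k+\epsilon$, where $\epsilon\in\{0,1\}$. By Lemma~\ref{lem:basic},
$$|L'(w_g^j)|\le2L'(|w_g|^{2k})\le2L'(1).$$
Multiply these two bounds and integrate over $G$ to get $\int_G|L'(w_g^j)|^2dg\le4L'(1)^2\|w^k\|^2$. By~\eqref{eq:schur}, the left side is $\|w^j\|^2/h_j$ times the squared norm of $L'$ on $\HH_j$. It follows from~\eqref{eq:volume} that
\begin{equation}\label{eq:coef}
|L'(h)|\le C\sqrt{h_j}\,L'(1)\,\|h\|\qquad\forall\,h\in\HH_j.
\end{equation}

Now let $\ell:=\lfloor(V-1)/(6m)\rfloor$ and $K_{\by}(\bx):=D_\ell(1-|\by^{\rm H}\bx|^2)^{2m}\in\PP_{2m\ell}$. As $2\ell+1\asymp V$, we have $0\le K_{\by}\le C\omega_{\by}^{-m}$, and $K_{\by}\ge c$ within distance $c/V$ of $\by$. The integrals $\kappa_i:=\int K_{\by}(\bx)^i\,d\by$ do not depend on $\bx$, and $\kappa_2\asymp\kappa_3\asymp V^{-m}$.

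The functional $L_{\by}(h):=L(K_{\by}^2h)$ is positive of level $r-4m\ell$. The spectrum of $K_{\by}f$ has at most $2U$ elements, none exceeding $r+1-V+2m\ell\le r-4m\ell$. By~\eqref{eq:coef} and the Cauchy--Schwarz inequality,
$$\kappa_3|L(f)|=\left|\int L_{\by}(K_{\by}f)\,d\by\right|\le C\left(r^{m-1}U\right)^{1/2}\sup_{\by}\|K_{\by}f\|\int L_{\by}(1)\,d\by.$$
The last integral is $\kappa_2$, which proves the first claim. For~\eqref{eq:crude}, take $V=r-j+1$ and $U=r+1$.
\end{proof}

\subsection{Upper part of the spectrum}

The next lemma is the main step. In its proof the weights $\omega_{\by}$ are taken with $V=W$.

\begin{lemma}\label{lem:top}
Let $W:=\sqrt{rs}$. There is $R_0$, depending only on $n$, such that for $R\ge R_0$, every pseudo-expectation $L$ of level $r$ and every $p\in\PP_d$ with $\|p\|_\infty\le1$ satisfy
$$|L(\chi_Wp)|\le CR^{(m-1)/4}.$$
\end{lemma}
\begin{proof}
Since $s/W=W/r=R^{-1/2}$, we may assume that $d\ge r/2$ and $\max\{m,s\}\le W\le d/1000$.

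\medskip\noindent\emph{Step 1: Polynomials concentrated along a geodesic.} Put
$$N:=2m+1,\qquad\ell:=\left\lfloor\frac{s-1}{8N}\right\rfloor,\qquad B:=D_\ell\left(\frac{du}{20s}\right)^{2N}\in\PP_{4N\ell},\qquad b_j:=B^2w^j.$$
By~\eqref{eq:weight} and $8N\ell\le s-1$, the spectrum of $b_j$ lies in $[j,j+s-1]$. We claim that
\begin{equation}\label{eq:beam}
B|w|^{d/5}\le C(1+W^2u)^{-N}.
\end{equation}
Write $v=du/(20s)$, so that $s^2v\asymp W^2u$, and note that $2\ell+1\asymp s$. For $v\le1$, the claim is the first bound in~\eqref{eq:dir}. For $v\ge1$, the second bound gives $B\le Cs^{-2N}e^{sv}$, whereas $|w|^{d/5}\le e^{-du/10}=e^{-2sv}$. Their product is at most $C(s^2v)^{-N}$, proving~\eqref{eq:beam}.

On the set $\{u\le c/W^2\}$ we have $B\ge c$ and, as $W^2\ge d$, also $|w|^{2d}\ge c$. By~\eqref{eq:volume} and~\eqref{eq:beam},
\begin{equation}\label{eq:norms}
\|b_j\|^2\ge cW^{1-m}\quad(j\le2d),\qquad\|Bw^k\|^2\le CW^{1-m}\quad(k\ge d/5).
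\end{equation}
Combining~\eqref{eq:beam} with~\eqref{eq:dist} gives
\begin{equation}\label{eq:envelope}
B^2|w|^{2d/5}(1+W|\arg w|)^{-2N}\le C\omega_{\be_1}^{-N}.
\end{equation}

For any fixed smooth $\phi$ supported in $[-20,20]$,
\begin{equation}\label{eq:parts}
\left|\sum_j\phi\left(\frac{j-d}{W}\right)z^j\right|\le CW|z|^{d-21W}(1+W|\arg z|)^{-2N}\qquad\forall\,|z|\le1.
\end{equation}
This follows by summing by parts $2N$ times, since the derivatives of $t\mapsto\phi(t)|z|^{W(t+21)}$ are bounded uniformly in $W$ and $|z|\le1$. Now let
$$\psi_j:=\chi\left(\frac{j-d}{5W}\right),\qquad\Psi:=\sum_j\psi_jb_j,\qquad\Psi':=\sum_j\psi_j^2b_j.$$
By~\eqref{eq:envelope} and~\eqref{eq:parts}, both $|\Psi|$ and $|\Psi'|$ are at most $CW\omega_{\be_1}^{-N}$.

\medskip\noindent\emph{Step 2: With $\mu:=(rW)^{1-m}$, the operators $\mu^{-1/2}A_\Psi$ and $\mu^{-1/2}A_{\Psi'}$ are $W$-local.} The two proofs are identical. The group acts orthogonally on the coordinates $\xi_i$, so
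$$\xi_i(\bx)-\xi_i(g\be_1)=\sum_ko_{ik}(g)\left(\xi_k(g^{-1}\bx)-\xi_k(\be_1)\right),\qquad|o_{ik}(g)|\le1.$$
Each commutator to be estimated is therefore a sum of $O(1)$ operators $A_{Z\Psi}$, each multiplied by a bounded function of $g$. Here $Z$ is a monomial of degree at most $2m$ in the functions $W(\xi_k-\xi_k(\be_1))$.

The spectrum of $Z\Psi$ contains only integers $j\ge d-10W-2m\ge d/2$. For such $j$ and $h\in\HH_j$, summing~\eqref{eq:mass} over the radii $2^i/W$ gives $\|\omega_{\be_1}^{-1}h\|^2\le C\|h\|^2/W$. By duality and $|Z|\le\omega_{\be_1}^m$,
$$\|\Pi_j(Z\Psi)\|^2\le\frac CW\|\omega_{\be_1}Z\Psi\|^2\le CW\|\omega_{\be_1}^{-m}\|^2\le CW^{1-m}.$$
As $h_j\ge cr^{m-1}$, we get $\|A_{Z\Psi}\|^2\le C\mu$ from~\eqref{eq:schur}, as required.

\medskip\noindent\emph{Step 3: An exact decomposition.} The operator $T:=\mu^{-1}A_\Psi^*A_\Psi$ is $W$-local and acts on $\HH_l$ as a scalar $\lambda_l\ge0$. Since $w$ is a linear combination of the $\xi_i$, we have $\|[T,w]\|\le C/W$. Applying $[T,w]$ to $w^l$ gives $(\lambda_{l+1}-\lambda_l)w^{l+1}$, and so~\eqref{eq:volume} yields
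$$|\lambda_{l+1}-\lambda_l|\le C/W.$$
The functions $b_j$ transform by distinct characters under the rotations $\rho_t$, which commute with $\Pi_l$. Thus~\eqref{eq:schur} gives $\mu h_l\lambda_l=\sum_j\psi_j^2\|\Pi_lb_j\|^2$. Let $i$ be an integer with $|i-d|\le4W$. Then $\psi_j=1$ for $i\le j<i+s$, and by~\eqref{eq:norms},
$$\mu\sum_{l=i}^{i+2s-1}h_l\lambda_l\ge\sum_{j=i}^{i+s-1}\|b_j\|^2\ge c\,sW^{1-m}.$$
One of these $\lambda_l$ is therefore at least $c$. It follows that $\lambda_i\ge c-2Cs/W\ge c/2$, provided that $R_0$ is large.

Hence $S:=T+I-\chi_{2W}$ is $W$-local with all eigenvalues bounded below, so $S^{-1}$ is $W$-local. Put $f:=\mu^{-1}S^{-1}\chi_Wp\in\PP_d$. By Step 2 and Lemma~\ref{lem:local},
\begin{equation}\label{eq:bessel}
\|\omega_{\by}^{-m}A_{\Psi'}f\|^2\le C\mu^{-1}\|\omega_{\by}^{-m}p\|^2\le C\mu^{-1}W^{-m}=Cr^{m-1}/W\qquad\forall\,\by\in\Pj.
\end{equation}
Since $S=T$ on the range of $\chi_W$, we have $\chi_Wp=\int_G\langle f,\Psi_g\rangle\Psi_g\,dg$. Replacing $g$ by $g\rho_t$ and averaging over $t$ removes the cross terms between different $b_j$. We obtain
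\begin{equation}\label{eq:decomp}
\chi_Wp=\int_GB_g^2\,E_g(w_g)\,dg,\qquad\mbox{where }E_g(z):=\sum_j\psi_j^2\langle f,(b_j)_g\rangle z^j.
\end{equation}
The univariate polynomial $E_g$ satisfies $E_g(e^{2\ii t})=A_{\Psi'}f(g\rho_t)$. Its exponents lie in $[d-10W,d]$, because $f\in\PP_d$ is orthogonal to $(b_j)_g$ for $j>d$.

\medskip\noindent\emph{Step 4: Factorization.} Write $d=2k+\epsilon$ with $\epsilon\in\{0,1\}$. The integrand in~\eqref{eq:decomp} is
$$w_g^\epsilon\cdot\left(B_gw_g^k\right)\cdot\left(B_gw_g^{-k-\epsilon}E_g(w_g)\right).$$
Both bracketed factors are polynomials in $\PP_{k+4N\ell}$, and $2(k+4N\ell)+\epsilon\le r$. So Lemma~\ref{lem:basic}(i) applies. By Lemma~\ref{lem:basic}(ii), the resulting bound does not decrease when $w_g^{-k-\epsilon}$ is replaced by $w_g^{-J}$, where $J:=\lceil3d/4\rceil\le d-10W$. The Cauchy--Schwarz inequality on $G$ now gives
$$|L(\chi_Wp)|^2\le4\|Bw^k\|^2L(\Sigma),\qquad\mbox{where }\Sigma:=\int_G\left|B_gw_g^{-J}E_g(w_g)\right|^2dg.$$
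Here $\Sigma\in\PP_j$ with $j=2(d-J)+8N\ell\le r-d/2\le3r/4$. By~\eqref{eq:crude} and~\eqref{eq:norms},
\begin{equation}\label{eq:almost}
|L(\chi_Wp)|^2\le CW^{1-m}\|\Sigma\|_\infty.
\end{equation}

It remains to bound $\Sigma$ pointwise. With $\Phi(z):=\sum_j\chi((j-d)/(10W))z^j$, one has
$$E_g(z)=\frac1\pi\int_0^\pi E_g(e^{2\ii t})\,\Phi(ze^{-2\ii t})\,dt.$$
As $d-21W-J\ge d/5$, the bound~\eqref{eq:parts} and the Cauchy--Schwarz inequality imply that
$$|z^{-J}E_g(z)|^2\le CW|z|^{2d/5}\int_0^\pi|A_{\Psi'}f(g\rho_t)|^2\left(1+W|\arg(ze^{-2\ii t})|\right)^{-2N}dt\qquad\forall\,|z|\le1.$$
Take $z=w_g(\bx)$, and note that $ze^{-2\ii t}=w_{g\rho_t}(\bx)$ and $B_{g\rho_t}=B_g$. Multiply by $B_g(\bx)^2$, integrate over $G$, and substitute $g$ for $g\rho_t$. Using~\eqref{eq:envelope}, the identity $\omega_{\be_1}(g^{-1}\bx)=\omega_{\bx}(g\be_1)$, and then~\eqref{eq:bessel}, we get
$$\Sigma(\bx)\le CW\int_G|A_{\Psi'}f(g)|^2\,\omega_{\bx}(g\be_1)^{-N}dg\le Cr^{m-1}.$$
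By~\eqref{eq:almost}, $|L(\chi_Wp)|^2\le C(r/W)^{m-1}=CR^{(m-1)/2}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $1\le d\le r$, one has $\Gamma(d,r)\le CR^{(m-1)/4}$.
\end{theorem}
\begin{proof}
For $R\le R_0$ this follows from~\eqref{eq:crude}. Otherwise let $p\in\PP_d$ with $\|p\|_\infty\le1$, put $V_i:=2^iW$, and choose $k$ with $d/4<V_k\le d/2$. Then
$$p=\chi_Wp+\sum_{i=0}^kp_i,\qquad p_i:=(\chi_{V_{i+1}}-\chi_{V_i})p\quad(i<k),\qquad p_k:=(I-\chi_{V_k})p.$$
The spectrum of $p_i$ lies in $[d-4V_i,d-V_i]$. With the weights taken at $V=V_i$, Lemma~\ref{lem:local} gives $\|\omega_{\by}^{-m}p_i\|\le CV_i^{-m/2}$. By Lemma~\ref{lem:low} with $U=4V_i$, every pseudo-expectation $L$ of level $r$ satisfies
$$|L(p_i)|\le C(r/V_i)^{(m-1)/2}=C\,2^{-i(m-1)/2}R^{(m-1)/4}.$$
These bounds are summable because $m\ge2$, and Lemma~\ref{lem:top} bounds the remaining term.
\end{proof}

\section{Approximation ratio and its consequences}\label{sec:app}

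Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

\begin{theorem}\label{thm:main}
Let $\theta=(2n-3)/4$ for CPS tensors of dimension $n\ge2$, and $\theta=(n-2)/4$ for real symmetric tensors of dimension $n\ge3$. There are $c_n,C_n>0$ such that for all $1\le d\le r$,
$$c_n\frac{R^\theta}{\sqrt{\log(1+R)}}\le\Gamma(d,r)\le C_nR^\theta,\qquad R=\frac{r}{r-d+1}.$$
In particular, $\Gamma(d,d)=d^{\theta+o(1)}$, and $\Gamma(d,r_d)$ stays bounded as $d\to\infty$ if and only if $\liminf r_d/d>1$.
\end{theorem}

\subsection{Sums of squares}

Every nonnegative binary form is a sum of squares. With three or more variables, even a form that is almost constant on the sphere may fail to be one, and we can say how close to constant it has to be.

\begin{corollary}
Let $n\ge3$. Let $\varepsilon(d,r)$ be the largest $\varepsilon$ such that $\|\bx\|^{2(r-d)}f(\bx)$ is a sum of squares for every real form $f$ of degree $2d$ in $n$ variables with $|f-1|\le\varepsilon$ on $\Sp$. Then $\varepsilon(d,r)=1/\Gamma(d,r)$. In particular,
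$$c\,d^{-(n-2)/4}\le\varepsilon(d,d)\le C\,d^{-(n-2)/4}\sqrt{\log(1+d)}.$$
\end{corollary}
\begin{proof}
The cone of sums of squares of forms of degree $r$ is closed, and its dual consists of the positive functionals of level $r$. Such a functional vanishes if $L(1)=0$, since its matricization is then positive semidefinite with trace zero. Thus $\|\bx\|^{2(r-d)}f$ is a sum of squares if and only if $L(f)\ge0$ for every pseudo-expectation $L$. Now write $f=1-\varepsilon p$ on $\Sp$ with $\|p\|_\infty\le1$.
\end{proof}

\subsection{Rank-one decomposition and matricization}

By~\cite[Theorem 3.2]{FJL}, every CPS tensor can be written as $\mathcal X=\sum_j\lambda_j\,\ov{\ba_j}^{\otimes d}\otimes\ba_j^{\otimes d}$ with $\lambda_j\in\R$ and $\|\ba_j\|=1$. Call the least possible value of $\sum_j|\lambda_j|$ the \emph{weight} of $\mathcal X$.

\begin{corollary}
If the balanced matricization of a CPS tensor of order $2d$ is positive semidefinite with trace one, then the tensor has weight at most $Cd^{(2n-3)/4}$. Some such tensors have weight at least $c\,d^{(2n-3)/4}/\sqrt{\log(1+d)}$. They can be chosen to be symmetric $d$-partite quantum states with positive partial transposes across all bipartitions.
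\end{corollary}
\begin{proof}
The tensors of weight at most one form the convex hull of the tensors $\pm\ov\ba^{\otimes d}\otimes\ba^{\otimes d}$ with $\ba\in\Sp$. So the weight is the norm dual to $\|p\|_\infty$, and its maximum over the feasible set is $\Gamma(d,d)$. Positivity of the state and of its partial transposes is the condition $L(|q|^2)\ge0$ for all bidegrees $(a,d-a)$, which is covered by Theorem~\ref{thm:lower}.
\end{proof}

The polynomial upper bound depends on the matricization being nearly balanced.

\begin{example}
Let $\K=\C$, and impose $L(|q|^2)\ge0$ only for forms $q$ of one bidegree $(a,b)$ with $a+b=d$. The resulting relaxation has ratio at least $2^d/\bigl((d+1)\binom da\bigr)$. For the standard square matricization, where $a=d$, this is $2^d/(d+1)$.
\end{example}
\begin{proof}
Set $x_3=\dots=x_n=0$ and integrate over the unit sphere of $\C^2$. The monomials $x_1^a\ov{x_2}^b$ and $x_2^a\ov{x_1}^b$ have squared norm $\kappa=a!\,b!/(d+1)!$, and each is orthogonal to all other monomials of bidegree $(a,b)$. Let $L(f)$ be $\int f$ plus $\kappa$ times the sum of the coefficients of $(x_1\ov{x_2})^d$ and $(x_2\ov{x_1})^d$ in $f$. If $q_1,q_2$ are the coefficients in $q$ of the two monomials above, then
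$$L(|q|^2)\ge\kappa\left(|q_1|^2+|q_2|^2+2\re q_1\ov{q_2}\right)\ge0.$$
Moreover $L(1)=1$, and $p=\re(2x_1\ov{x_2})^d$ has $\|p\|_\infty=1$ and $L(p)=2^d\kappa$.
\end{proof}

Two questions are left open. The factor $\sqrt{\log(1+R)}$ in Theorem~\ref{thm:main} comes only from the supremum of the random form in Lemma~\ref{lem:flat}, and we do not know whether it can be removed. We have also not tracked the dependence of the constants on $n$, which would be needed when the order and the dimension grow together.

\end{document}
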